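# Time-Uniform Error Estimation for Physics-informed Neural Networks Approximating Wave Equations with Degenerate Damping

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study physics-informed neural networks for semilinear wave equations whose damping coefficient $a$ may vanish but satisfies $1/a\in L^p$. We ask for which $p$ the total error is bounded by the generalization error with a constant independent of the time horizon. On smooth bounded domains of dimension $d\ge2$, this holds for $p\ge(3d-2)/6$ if $a$ is bounded, for $p\ge(d-1)/2$ if $a\in C^2$, and for $p\ge d/4$ if $a\in C^\infty$. In the nonlinear case we assume small amplitudes at late times. All three thresholds are sharp on the ball. For bounded damping we also find the optimal growth of the constant below the threshold and the optimal exponent of energy decay.

## 1. Introduction

Damped wave equations describe vibrations that lose energy to their surroundings, and they are often simulated over many periods. Physics-informed neural networks (PINNs) [2] approximate their solutions by minimizing residuals over the whole space-time cylinder. For long simulations, it matters how the stability constant depends on the length $T$ of that cylinder.

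Lorenz, Bacho and Kutyniok [1] derived PINN error bounds for
$$u_{tt}-\Delta u+a(x)u_t+f(x,u)=0.$$
They assume $1/a\in L^p$, a condition from Nakao's existence theory [7]. Their stability proof uses only the sign of $a$, and its constant grows like $\exp(cT^{3/2})$. In this article we determine when the condition on $1/a$ removes the dependence on $T$ altogether.

### 1.1 Long-Time Bounds Explained

Consider a mode of frequency $\lambda$ that is damped at rate $\kappa$. A resonant residual is amplified by about $\lambda^{-1}\min\{T,\kappa^{-1}\}$. A uniform bound on the total error therefore requires only $\kappa\gtrsim\lambda^{-1}$, which is weaker than exponential decay.

The issue is whether a wave can stay in the region where $a\ll\lambda^{-1}$. The answer depends on the volume that a wave must occupy, and on the shapes that the regularity of $a$ permits for this region.

### 1.2 Error Estimation and Decay Results

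The analysis in [1] follows the framework of De Ryck, Jagtap and Mishra [3]. Qian et al. [4] treat several equations of second order in time. Zeinhofer, Masri and Mardal [5] obtain network-independent constants for linear problems, and Mukherjee et al. [6] derive error bounds from certified residuals. These results concern a fixed time horizon.

Under an integrability condition on $1/a$, Nakao [8] and Tcheugoué Tébou [9] prove energy decay at the rate $t^{-2mp/d}$ for data with $m>d/2$ additional derivatives. They need the condition only near a suitable part of the boundary. On manifolds without boundary, Léautaud and Lerner [10] and Burq and Zuily [11] treat damping that vanishes to a prescribed order on a submanifold. We follow [11] in deriving resolvent bounds from non-concentration.

Concentration near a boundary is the subject of the spectral cluster estimates that Smith and Sogge [12] proved for $d=2$ and conjectured for $d\ge3$. Ariturk [13] noted their consequences for $L^1$ norms, and sharp estimates have recently been announced in [14, 15]. One of our tools, Proposition 3.3, follows from the conjectured estimate, so we do not claim its statement as new. We prove it directly, and our results do not depend on [14, 15]. The lower thresholds for regular damping require different arguments.

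### 1.3 Methodology

We address three questions.

- **Q1.** For which $p$ is the total error bounded by the generalization error, uniformly in $T$?
- **Q2.** Do networks violate such a bound for smaller $p$, and can the bound include the time derivative?
- **Q3.** Below the threshold, how fast does the constant grow, and how fast do waves decay?

### 1.4 Contributions

- We prove a time-uniform bound, linear in the generalization error, at and above the following thresholds (Theorem 4.1).

| Regularity of $a$ | Threshold for $p$ | $d=2$ | $d=3$ |
|---|---|---|---|
| $L^\infty$ or $C^1$ | $(3d-2)/6$ | $2/3$ | $7/6$ |
| $C^2$ | $(d-1)/2$ | $1/2$ | $1$ |
| $C^\infty$ | $d/4$ | $1/2$ | $3/4$ |

- We show with tanh networks that no threshold can be lowered, and that the time derivative in general costs a factor $T$ (Theorem 4.2).
- For bounded $a$, we obtain the growth exponent $1-6p/(3d-2)$ below the threshold. We also improve the decay exponent from $2mp/d$ to $12mp/(3d-2)$. Both exponents are optimal (Theorem 4.3).

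## 2. Mathematical Preliminaries

Throughout, $\Omega\subset\mathbb R^d$ is a bounded domain with $C^\infty$ boundary and outer normal $\nu$, and $d\ge2$. We put
$$n=d-2,\qquad \sigma=\frac{3d-2}{6}=\frac n2+\frac23,\qquad P=-h^2\Delta-1 .$$
Unmarked norms are $L^2$ norms. We use the standard semiclassical calculus [22].

Near the boundary we write $x=(z,y)$, where $z$ is the distance to $\partial\Omega$ and $y\in\partial\Omega$. A covector $\xi=(\zeta,\xi')$ then satisfies $|\xi|^2=\zeta^2+R(z,y,\xi')$. The *glancing set* is $\mathcal G=\{z=\zeta=0,\ |\xi|=1\}$. A point of $\mathcal G$ is *gliding* if $\partial_zR=2\,\mathrm{II}(\xi,\xi)>0$, where $\mathrm{II}$ is the second fundamental form.

**Definition 2.1 (Quasimode).** A quasimode is a sequence $v=v_h\in H^2\cap H^1_0(\Omega)$, with $h\to0$, such that $\|v\|=1$ and $\|Pv\|=o(h)$. We extend $v$ by zero and pass to a subsequence with a semiclassical measure $\mu$.

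**Lemma 2.2.** *For a quasimode, $\mu$ is a probability measure on $\overline\Omega\times S^{d-1}$. Moreover:*

*(a) $\|h\partial_\nu v\|_{L^2(\partial\Omega)}\lesssim1$, and $\int_{z<\ell}|h\partial_zv|^2\lesssim\ell$ for small $\ell\ge h^{2/3}$.*

*(b) $\mu(B(x,\rho)\times S^{d-1})\lesssim\rho$ for all $x$ and $\rho>0$.*

*(c) If $\mu$ has no mass over $\Omega$, then the gliding points have positive measure.*

*Proof.* For a real smooth vector field $X$, Rellich's identity reads
$$\begin{aligned}\operatorname{Re}\langle Pv,2X\cdot\nabla v+(\operatorname{div}X)v\rangle={}&2h^2\operatorname{Re}\int\sum_{j,k}\partial_jX_k\,\partial_jv\,\overline{\partial_kv}-\frac{h^2}2\int(\Delta\operatorname{div}X)|v|^2\\&-h^2\int_{\partial\Omega}(X\cdot\nu)|\partial_\nu v|^2 .\end{aligned}\tag{2.1}$$
Also $\|h\nabla v\|\to1$. Let $N=-\chi(z)\nabla z$, where $\chi\geq0$ is a collar cutoff equal to $1$ near $0$. The choices $X=N$ and $X=-\arctan(z/\ell)N$ give (a).

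The zero extension satisfies $Pv=o(h)+h^2\partial_\nu v\,dS$. By (a) and the trace inequality, a compactly microlocalized operator maps the last term to $O(h^{1/2})$ in $L^2$. Thus $\mu$ is a probability measure carried by $|\xi|=1$. Since $\|h\nabla v\|^2\to\int|\xi|^2d\mu$, no mass of $h\nabla v$ escapes to infinite frequency, and we can pass to the limit in (2.1).

The field with components $X_j=\arctan((x_j-c_j)/\rho)$ gives (b). In case (c), $\mu$ is carried by $\mathcal G$, by (a). Take $X=LN-x$ with $L=\max_{\overline\Omega}|x|$. Then $X\cdot\nu\ge0$, so $\int(L\,\mathrm{II}(\xi,\xi)-1)\,d\mu\ge0$. ∎

## 3. The Semilinear Wave Equation

On $\Omega_T=\Omega\times[0,T]$ we consider
$$u_{tt}-\Delta u+a(x)u_t+f(x,u)=0,\qquad u|_{\partial\Omega}=0,\qquad (u,u_t)|_{t=0}=(u_0,u_1),\tag{3.1}$$
under the following assumptions.

- **(A1)** $a\in L^\infty(\Omega)$, $a>0$ almost everywhere, and $1/a\in L^p(\Omega)$ for some $0<p<\infty$.
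- **(A2)** $f\in C^1(\overline\Omega\times\mathbb R)$, $f(x,0)=0$, and $|\partial_uf(x,u)|\le c|u|^r$ for some $r>0$.

**Definition 3.1.** The damping is *admissible* if (A1) holds together with one of the following:

(i) $p\ge\sigma$;

(ii) $a\in C^2(\overline\Omega)$ and $p\ge(d-1)/2$;

(iii) $a\in C^\infty(\overline\Omega)$ and $p\ge d/4$.

The error bounds rest on an estimate for $Q(\lambda)=-\Delta-\lambda^2+i\lambda a$, with domain $H^2\cap H^1_0(\Omega)$.

**Theorem 3.2 (Resolvent Bounds).** *Under (A1),*
$$\|Q(\lambda)^{-1}\|_{L^2\to L^2}\lesssim\langle\lambda\rangle^{\sigma/p-1}\qquad(\lambda\in\mathbb R).$$
*If the damping is admissible, then $\sup_{\lambda\in\mathbb R}\|Q(\lambda)^{-1}\|<\infty$.*

We use two propositions, proved in Appendices B and A respectively.

**Proposition 3.3 (Minimal Volume).** *There are $c,C,\lambda_0>0$ such that*
$$\|v\|\le C\lambda^{-1}\|(\Delta+\lambda^2)v\|+C\|v\|_{L^2(\Omega\setminus E)}$$
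*for all $\lambda\ge\lambda_0$, all $v\in H^2\cap H_0^1(\Omega)$ and all measurable $E$ with $|E|\le c\lambda^{-\sigma}$.*

**Proposition 3.4 (Uncertainty Along Rays).** *Let $0\le a\in C^\infty(\overline\Omega)$, let $v$ be a quasimode with $\|(P+iha)v\|=o(h^2)$, and let $(x_0,\xi_0)\in\operatorname{supp}\mu$. If $x_0\in\Omega$, then $\nabla^2a(x_0)=0$. If $(x_0,\xi_0)$ is gliding, then $\partial_y^2a(x_0)=0$.*

*Proof of Theorem 3.2.* If $Q(\lambda)v=F$, taking imaginary parts gives
$$|\lambda|\int a|v|^2\le\|F\|\|v\|.\tag{3.2}$$
Hence $Q(\lambda)$ is injective for $\lambda\neq0$, and it is clearly injective for $\lambda=0$. By the Fredholm alternative it is invertible, locally uniformly in $\lambda$. By conjugation it suffices to consider $\lambda\to+\infty$.

Let $E=\{a\le\kappa\}$ with $\kappa=c'\lambda^{-\sigma/p}$. Since $|E|\le\kappa^p\int a^{-p}$, Proposition 3.3 applies for small $c'$. It gives
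$$\|v\|\lesssim\lambda^{-1}\|F\|+\kappa^{-1/2}\|a^{1/2}v\|.$$
With (3.2) we obtain $\|v\|\lesssim(\kappa\lambda)^{-1}\|F\|$. This proves the first assertion and case (i).

In cases (ii) and (iii), suppose the inverse is unbounded. With $h=1/\lambda$ we obtain a normalized sequence satisfying
$$\|(P+iha)v\|=o(h^2),\qquad \int a|v|^2=o(h).\tag{3.3}$$
It is a quasimode. Let $S$ be the projection of $\operatorname{supp}\mu$ to $\overline\Omega$. Then $a=0$ on $S$.

We claim that $\nabla a=0$ on $S$. Since $a\ge0$, we only need to exclude $\partial_za(x_0)>0$ at a boundary point of $S$. In that case $a\gtrsim z$ near $x_0$. For a cutoff $\chi$ near $x_0$, the inequalities of Hölder and Hardy give
$$\|\chi v\|^2\le\|z^{1/2}\chi v\|^{4/3}\|\chi v/z\|^{2/3}=o(h^{2/3})\,O(h^{-2/3})\to0,$$
which contradicts $x_0\in S$.

We now combine two facts. By Lemma 2.2(b), a subset of $S$ carrying positive mass contains $\gtrsim1/\rho$ points that are $\rho$-separated. By (A1),
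$$|\{a\le\kappa\}|=o(\kappa^p)\qquad(\kappa\to0).\tag{3.4}$$

In case (ii), $a\lesssim\operatorname{dist}(\cdot,S)^2$. Thus $|\{a\le C\rho^2\}|\gtrsim\rho^{d-1}$, contrary to (3.4).

In case (iii), suppose first that $\mu$ has mass over $\Omega$. At $x_0\in S\cap\Omega$ the Hessian vanishes by Proposition 3.4, and the cubic terms vanish because $a\ge0$. So $a\lesssim|x-x_0|^4$, and $|\{a\le C\rho^4\}|\gtrsim\rho^{d-1}$.

Otherwise the gliding points have positive mass, by Lemma 2.2(c). At a gliding point of $\operatorname{supp}\mu$ over $(0,y_0)$, the Hessian is nonnegative on a half-space and hence semidefinite. Its tangential block vanishes, so its mixed entries vanish too. The tangential cubic terms again vanish by positivity. Therefore
$$a(z,y)\lesssim|y-y_0|^4+z|y-y_0|^2+z^2 .$$
Using $\gtrsim1/\rho$ disjoint boxes of size $\rho^{d-1}\times\rho^2$, we find $|\{a\le C\rho^4\}|\gtrsim\rho^d$. Both alternatives contradict (3.4) when $p\ge d/4$. ∎

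## 4. Error Estimation for the Semilinear Wave Equation

### 4.1 PINN Residuals

We use the generalization error of [1]. For a network $u_\theta$, let $\mathcal R_{PDE}$ be the left-hand side of the differential equation (3.1) evaluated at $u_\theta$. Then
$$\begin{aligned}\mathcal E_G^2={}&\|\mathcal R_{PDE}\|^2_{L^2(\Omega_T)}+\|u_\theta\|^2_{H^1(0,T;L^2(\partial\Omega))}\\&+\|u_\theta(0)-u_0\|_{H^1(\Omega)}^2+\|\partial_tu_\theta(0)-u_1\|^2_{L^2(\Omega)} .\end{aligned}$$
We write $\hat u=u_\theta-u$, where $u\in C^2(\overline{\Omega_T})$ solves (3.1). The upper bounds hold for every $u_\theta\in C^2(\overline{\Omega_T})$, whatever the architecture or the weights.

### 4.2 Question 1

**Theorem 4.1.** *Let the damping be admissible and assume (A2). There is $\delta>0$ with the following property. For all $M,T_0\ge0$ there is $C$ such that, for every $T>0$,*
$$\|\hat u\|_{L^2(\Omega_T)}+\frac1{1+T}\|\hat u_t\|_{L^2(\Omega_T)}\le C\,\mathcal E_G,$$
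*provided that $|u|,|u_\theta|\le M$ on $\Omega_T$ and $|u|,|u_\theta|\le\delta$ for $t\ge T_0$. If $f=0$, no amplitude condition is needed and $C$ depends only on $\Omega$ and $a$.*

The proof is in Appendix C. The condition on $u$ holds for every bounded solution that tends to zero uniformly. The condition on $u_\theta$ involves no derivatives and can be checked after training.

Dividing by $T^{1/2}$ shows that the root mean square error is controlled by the time-averaged residuals, however long the simulation. A quadrature estimate $\mathcal E_G^2\le\mathcal E_T^2+\varepsilon_{\rm quad}$ turns the theorem into a bound in terms of the training error $\mathcal E_T$, with the same $C$.

### 4.3 Question 2

**Theorem 4.2.** *Let $\Omega$ be the unit ball, let $f$ satisfy (A2), and let $u=0$.*

*I. Suppose that $p<\sigma$, $p<(d-1)/2$, or $p<d/4$. Then there are $\kappa>0$ and a coefficient $a$ satisfying (A1), which is respectively $C^1$, $C^2$, or a polynomial, with the following property. For every large $T$ there are tanh networks of arbitrarily small supremum norm on $\Omega_T$ such that*
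$$\|\hat u\|_{L^2(\Omega_T)}>T^\kappa\,\mathcal E_G .$$

*II. For every $p<\infty$ there are $c>0$ and a continuous $a$ satisfying (A1) for which the same holds with the inequality $\|\hat u_t\|_{L^2(\Omega_T)}>cT\,\mathcal E_G$.*

The examples are constructed in Section 5.

### 4.4 Question 3

Let $\mathcal A(u,u')=(u',\Delta u-au')$ be the generator of the linear flow on $H^1_0\times L^2$.

**Theorem 4.3.** *Assume (A1) and $f=0$.*

*I. If $p<\sigma$, then $\|\hat u\|_{L^2(\Omega_T)}\le C(1+T)^{1-p/\sigma}\mathcal E_G$, with $C=C(\Omega,a,p)$.*

*II. For every $p$, every integer $m\ge1$ and all $(u_0,u_1)\in D(\mathcal A^m)$,*
$$\|\nabla u(t)\|^2+\|u_t(t)\|^2\le C_m(1+t)^{-2mp/\sigma}\|(u_0,u_1)\|_{D(\mathcal A^m)}^2 .$$

*On the ball, neither exponent can be improved for the class (A1).*

The proof is in Appendix C.

## 5. Examples on the Ball

The examples are Rayleigh's whispering gallery modes; compare [12]. Write $x''=(x_3,\dots,x_d)$, and for $A,B>0$ put
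$$a=(1-|x|^2)^A+|x''|^B,\qquad\gamma=\min\{2A/3,\ B/2\}.$$
The second summand of $a$ is absent if $d=2$. We have $1/a\in L^p$ exactly when $p<1/A+n/B$.

For $m\in\mathbb N$ let $l=m+n/2$. Let $\lambda=l+O(l^{1/3})$ be the first positive zero of the Bessel function $J_l$ [25]. Let $v_m$ be the normalized Dirichlet eigenfunction proportional to $|x|^{-l}J_l(\lambda|x|)(x_1+ix_2)^m$. We claim that
$$\|av_m\|\lesssim\lambda^{-\gamma}.\tag{5.1}$$

The angular density of $|v_m|^2$ is proportional to $(1-|\omega''|^2)^m$, where $\omega=x/|x|$. This gives $\||x''|^Bv_m\|\lesssim m^{-B/2}$.

The radial density is proportional to $Y^2$, where $Y(\rho)=\rho^{1/2}J_l(\lambda\rho)$. This function solves $Y''=VY$ with
$$V=(l^2-\tfrac14)\rho^{-2}-\lambda^2\ge l^2(1-\rho)-Cl^{4/3}.$$
Put $\Phi=l^{2/3}(1-\rho)$. Multiplying the equation by $e^{2\Phi}Y$ gives $\int(V-l^{4/3})e^{2\Phi}Y^2\le0$, so $\int e^{2\Phi}Y^2\lesssim\int Y^2$. Hence $\|(1-|x|)^Av_m\|\lesssim m^{-2A/3}$, and (5.1) follows.

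*Proof of Theorem 4.2.* Fix $0\ne\chi\in C_c^\infty(0,1)$, take $m=\lceil T^{1/\gamma}\rceil$, and set
$$U=\varepsilon\chi(t/T)\operatorname{Re}(e^{i\lambda t}v_m).$$
Its initial and boundary residuals vanish, and $\|U_t\|\sim\lambda\|U\|$. By (5.1), its linear PDE residual is $O(\lambda/T+\lambda^{1-\gamma})\|U\|=O(\lambda/T)\|U\|$. The nonlinear term is $O(\varepsilon^{1+r})$, which is negligible for small $\varepsilon$. Thus
$$\|U\|\gtrsim T^{1-1/\gamma}\mathcal E_G,\qquad\|U_t\|\gtrsim T\,\mathcal E_G.\tag{5.2}$$
Tanh networks are dense in $C^2$ on compact sets [26], so (5.2) also holds for networks close to $U$.

For part I, take $(A,B)=(\frac32+\epsilon,2+\epsilon)$, $(2,2+\epsilon)$ and $(2,4)$ respectively, with $\epsilon>0$ small. In each case $\gamma>1$ and (A1) holds. For part II, take $A$ and $B$ small. ∎

## 6. Conclusion

The condition $1/a\in L^p$ gives time-uniform PINN error bounds from a sharp threshold on, and this threshold decreases with the regularity of $a$. Whispering gallery modes are extremal in all three regularity classes.

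There are some limitations. Sharpness refers to the class of all smooth domains, and a particular domain may allow smaller $p$. Domains with corners are not covered. For $f\ne0$ we need an amplitude condition. Finally, the examples show what the loss can certify, but they do not show that an optimizer will select such networks.

## Appendix A. Proof of Proposition 3.4

We treat the gliding case. In the interior, the same proof applies with straight rays, ordinary pseudodifferential operators and $\phi=\partial_{x_j}a$; see also [11, Theorem 1.1].

Let $\phi=\partial_{y_j}a$. Since $a\ge0$, Glaeser's inequality gives $\phi^2\lesssim a$, and $a^{1/2}$ is Lipschitz in $y$. As in (3.3), $\int a|v|^2=o(h)$. Testing the equation with $av$ then gives
$$\|a^{1/2}v\|+\|a^{1/2}h\nabla v\|=o(h^{1/2}).\tag{A.1}$$
So $\phi$ is small on $v$. We will show that its averages along rays are also small on $v$, and then apply the uncertainty principle.

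**Step 1: averages over reflected rays are smooth.** Let $\Sigma=\{|\xi|=1,\ z\ge0\}$, and let $H$ be the Hamilton field of $|\xi|^2$. Call a function on $\Sigma$ *even* if it is even in $\zeta$ on $z=0$.

By Melrose's normal form [16], there are local symplectic coordinates in which $\{z\ge0\}=\{Z\ge0\}$ and $\{|\xi|=1\}=\{\tau^2+Z=\alpha\}$. Here $\tau$ is dual to $Z$, and $\alpha$ is dual to a coordinate $s$. Thus $\Sigma$ is the region $\tau^2\le\alpha$, and $H$ is a nonvanishing multiple of $\partial_\tau+\partial_s$. Reflection is $\tau\mapsto-\tau$ at $\tau^2=\alpha$. The variable $\alpha$ and the remaining coordinates are conserved. We work in a small coordinate box $\mathcal U\subset\Sigma$.

For $b\in C_c^\infty(\mathcal U)$, let $G$ be the integral of $b$ over the past of the reflected ray. We claim that $G$ is smooth. Absorb the factor in $H$ into $b$, and put $\beta=\sqrt\alpha$ and
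$$c(s,\alpha)=\frac1{2\beta}\int_{-\beta}^\beta b(\tau',s+\tau',\alpha)\,d\tau' .$$
The function $c$ is smooth, and summing over the arcs gives
$$G=\frac12\Big(\int_{-\beta}^\tau+\int_\beta^\tau\Big)b(\tau',s-\tau+\tau',\alpha)\,d\tau'+\beta c(s-\tau,\alpha)+2\beta\sum_{j\ge1}c(s-\tau-2j\beta,\alpha).$$
The first term is even in $\beta$, hence smooth in $\alpha$. The remaining terms form a trapezoidal sum. By the Euler–Maclaurin formula, it is a polynomial in $\beta^2$ with smooth coefficients, plus a remainder $O(\beta^{2N})$ for any $N$. Each $\beta$-derivative of the remainder costs at most $\beta^{-1}$. So $G$ is smooth up to $\alpha=0$.

Consequently, the integral $\langle b\rangle$ over the whole ray in $\mathcal U$ is smooth, conserved and even. On $\mathcal G$ it is the integral along the boundary geodesic. If $\langle b\rangle=0$, then $b=HG$ with $G$ even and compactly supported.

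**Step 2: a calculus modulo $O(h)$.** On $\Sigma$ we have $\zeta^2=1-R$. By Whitney's theorem on even functions, each $b\in C_c^\infty(\mathcal U)$ is the restriction of $b_0+b_1\zeta$, where $b_0,b_1$ are compactly supported tangential symbols. If $b$ is even, we can take $b_1|_{z=0}=0$. Put
$$\operatorname{Op}(b)=\operatorname{Op}(b_0)+\operatorname{Op}(b_1)hD_z,\qquad L(b)=\langle\operatorname{Op}(b)v,v\rangle .$$

Modulo $O(h)$, $L(b)$ does not depend on the choice of $b_0,b_1$. Indeed, two choices differ by symbols that vanish on $\{R\le1\}$. Let $c'=\chi_0(R-1)_+^N$, with $N$ large and $\chi_0\geq0$ a cutoff equal to $1$ on their supports. The matrix symbol $M_0=c'\operatorname{diag}(R-1,1)$ defines a quadratic form in $(v,hD_zv)$, which equals $\langle\operatorname{Op}(c')Pv,v\rangle+O(h)=O(h)$. A Hermitian matrix symbol $M$ with those supports that vanishes on $\{R\le1\}$ satisfies $\pm M\le CM_0$. The sharp Gårding inequality for systems bounds its form by $O(h)$.

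For real symbols we have
$$\langle\operatorname{Op}(b)v,\operatorname{Op}(c)v\rangle=L(bc)+O(h),\qquad L(b)=O(h)\ \text{ if }\langle b\rangle=0.\tag{A.2}$$
For the first identity, integrate by parts using $v|_{z=0}=0$, and eliminate $(hD_z)^2$ by the equation.

For the second, write $b=HG$ and $B=\operatorname{Op}(G)$. Since $G$ is even, $Bv$ vanishes on the boundary. With $B^*$ the formal adjoint, this gives
$$L(b)=\tfrac ih\big(\langle Bv,Pv\rangle-\langle Pv,B^*v\rangle\big)+O(h).$$
Tangential operators commute with $a^{1/2}$ up to $O(h)$, by Schur's test. So (A.1) gives $\|a^{1/2}Bv\|+\|a^{1/2}B^*v\|=o(h^{1/2})$. Substituting $Pv=-ihav+o(h^2)$ proves (A.2).

**Step 3: the uncertainty principle.** Let $\psi$ be a cutoff in the conserved coordinates and $\chi$ a cutoff in $s$, both equal to $1$ near $(x_0,\xi_0)$. For another cutoff $\chi_1(s)$, define the conserved function
$$q=\psi\,\langle\chi\chi_1\phi\rangle/\langle\chi^2\rangle .$$
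Then $\langle\chi^2q^2-\chi q\cdot\chi_1\psi\phi\rangle=0$. By (A.1) and (A.2),
$$\|\operatorname{Op}(\chi q)v\|^2\lesssim h^{1/2}\|\operatorname{Op}(\chi q)v\|+h .$$
Thus $\|\operatorname{Op}(\chi q)v\|=O(h^{1/2})$, and $\chi q=0$ on $\operatorname{supp}\mu$. Since $\chi_1$ is arbitrary, $\phi$ vanishes near $x_0$ along the boundary geodesic through $(x_0,\xi_0)$.

For any real tangential cutoff $\omega$, put $B=\operatorname{Op}(\omega\chi q)$. Then
$$h^{-1}|\langle[B,\phi]v,v\rangle|\le h^{-1}\|\phi v\|\big(\|Bv\|+\|B^*v\|\big)\to0 .$$
Hence $\int\omega\{\chi q,\phi\}\,d\mu=0$ for every $\omega$, and $\{q,\phi\}(x_0,\xi_0)=0$.

This bracket is the derivative of $q$ with respect to $\xi$ in the direction $\nabla\phi(x_0)$, which is orthogonal to $\xi_0$. The normal component contributes nothing, because $q$ is even. The tangential component $E$ varies the boundary geodesic by a Jacobi field $J(t)=tE+O(t^2)$, where $t$ is arclength. Since $\phi$ vanishes on the geodesic, the bracket is a nonzero multiple of
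$$\int\chi\chi_1\,d\phi(J(t))\,dt=\int\chi\chi_1\big(t|E|^2+O(t^2)\big)\,dt .$$
Choosing $\chi_1\ge0$ supported at small positive $t$ forces $E=0$. As $j$ was arbitrary, $\partial_y^2a(x_0)=0$. ∎

## Appendix B. Proof of Proposition 3.3

The phases below are formal versions of those of Melrose and Taylor [17]. Sums of gallery modes are used to prove dispersive estimates in [18]. The Airy asymptotics we use are in [25], and the exponential sum tests are in [24].

If the proposition fails, there are a quasimode $v$ and functions $F=1_Ev$ with
$$\|v-F\|\to0,\qquad\|F\|\le1,\qquad\|F\|_{L^1}^2=o(h^\sigma).\tag{B.1}$$
Steps 1–4 show that $F$ correlates with a sum of gallery modes. Steps 5–7 show that (B.1) rules this out.

**Step 1: localization near the boundary.** Put $\ell=h^{1/(3(d+1))}$ and $\lambda=1/h$. Choose a Schwartz function $\rho$ with $\rho(0)=1$ and $\operatorname{supp}\hat\rho\subset[\frac12,1]$. With the Dirichlet Laplacian, let
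$$\mathcal M=\sum_\pm\rho\big(\ell(\pm\sqrt{-\Delta}-\lambda)\big).$$
This operator is uniformly bounded, and $\mathcal Mv=v+o(1)$. By finite propagation speed, its kernel is the Euclidean one when $z(x)>\ell$. The standard kernel bound [23, Section 5.1], rescaled by $\ell$, is $C\lambda^{(d-1)/2}\ell^{-(d+1)/2}=Ch^{-\sigma}$. Hence
$$\|v\|^2_{L^2(z>\ell)}=\langle\mathcal MF,1_{z>\ell}F\rangle+o(1)\to0 .$$
By Lemma 2.2(c), $\operatorname{supp}\mu$ contains a gliding point $(x_0,\xi_0)$.

Let $\tilde v=\chi(z/\ell)v$, where $\chi\in C_c^\infty$ equals $1$ on $[0,1]$. Then $\tilde v=v+o(1)$. A compactly supported symbol $b$ that vanishes on $\mathcal G$ is a smooth combination of $z$, $\zeta$ and $|\xi|^2-1$. Lemma 2.2(a) and the equation for the zero extension therefore give
$$\|\operatorname{Op}(b)\tilde v\|\lesssim\ell^{1/2}+h/\ell+h^{1/2}\lesssim\ell^{1/2}.\tag{B.2}$$

**Step 2: phases.** Take geodesic normal coordinates $y=(s,w)\in\mathbb R\times\mathbb R^n$ on $\partial\Omega$ at $x_0$, with $\xi_0=ds$. We construct real smooth functions $\Theta(x,\alpha,\eta)$ and $Z(x,\alpha,\eta)$ near the origin, with $Z/z$ smooth and positive, such that
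$$|\nabla\Theta|^2+(\alpha-Z)|\nabla Z|^2=1,\qquad\nabla\Theta\cdot\nabla Z=0\tag{B.3}$$
to infinite order at $z=\alpha=0$. Here $\eta\in\mathbb R^n$.

Expand $\Theta=\sum\Theta_j$ and $Z=\sum Z_j$ in homogeneous polynomials of $(z,\alpha)$. Let $\Theta_0$ solve $R(0,y,d\Theta_0)=1$, with $\Theta_0|_{s=0}=w\cdot\eta$ and $\partial_s\Theta_0>0$. Let $X$ be its gradient field on $\partial\Omega$. Put
$$e=\big(\partial_zR(0,y,d\Theta_0)\big)^{1/3},\qquad Z_1=ez,\qquad\Theta_1=\alpha\vartheta,$$
where $X\vartheta=-e^2/2$ and $\vartheta|_{s=0}=0$.

For $j\ge2$, the second equation in degree $j-1$ determines $\partial_z\Theta_j$. This fixes $\Theta_j$ up to a term $\alpha^j\vartheta_j(y,\eta)$. The first equation in degree $j$ then prescribes
$$2\alpha^jX\vartheta_j+\big(2e(\alpha-ez)\partial_z-e^2\big)Z_j .$$
The coefficients of $z^i\alpha^{j-i}$, for $i=j,\dots,1$, determine $Z_j$ by a triangular system with diagonal entries $-(2i+1)e^2$. The coefficient of $\alpha^j$ determines $\vartheta_j$ by integration along $X$. Borel's lemma completes the construction.

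Write $e_0=e(0,0)$ and fix a small $\delta$. For $|y|,|y'|,|\eta|\le10\delta$ we have, in $C^2$ with respect to $\eta$,
$$\begin{aligned}\Theta_0(y,\eta)-\Theta_0(y',\eta)&=(w-w')\cdot\eta+(s-s')\sqrt{1-|\eta|^2}+O(\delta|y-y'|),\\ \vartheta(y,\eta)-\vartheta(y',\eta)&=-\tfrac12e_0^2(s-s')+O(\delta|y-y'|).\end{aligned}\tag{B.4}$$

**Step 3: transfer to the Airy operator.** The Dirichlet operator $h^2D_Z^2+Z$ on $(0,\infty)$ has eigenvalues $\alpha_k=h^{2/3}\omega(k)$. Here $\omega(k)\sim(3\pi k/2)^{2/3}$, and these asymptotics can be differentiated. Its normalized eigenfunctions $e_k$ are multiples of $\operatorname{Ai}(h^{-2/3}(Z-\alpha_k))$.

Put $\varepsilon=\ell^{1/4}$ and $P_0=h^2D_Z^2+Z-\alpha$. Let $\mathcal V$ be the space of $L^2$ functions $V=\sum_{\alpha_k\le\varepsilon}e_k(Z)V_k(\alpha,\eta)$ supported in $|\alpha|\le2\varepsilon$. For a cutoff $b$ supported in the $\delta$-ball and equal to $1$ near the origin, define
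$$\mathcal T_bV(x)=h^{-(d-1)/2}\int e^{i\Theta/h}\,b(x,\alpha,\eta)\,V(Z(x,\alpha,\eta),\alpha,\eta)\,d\alpha\,d\eta .$$
Let $\mathcal F=\mathcal T_b\,\chi(hD_Z)$, where $\chi$ has small support and equals $1$ near $0$. Its phase $\Theta+\tau Z$ has a nondegenerate mixed Hessian in $x$ and $(\tau,\alpha,\eta)$. So $\mathcal F$ is a bounded Fourier integral operator, elliptic at $(x_0,\xi_0)$. Its canonical transformation identifies $\{Z=\tau=\alpha=0\}$ locally with $\mathcal G$.

Each $V\in\mathcal V$ is $O(h^\infty)\|V\|$ for $Z\ge2\varepsilon$. Elliptic regularity at scale $\varepsilon$ gives $\|(hD_Z)^jV\|\le C_j\varepsilon^{j/2}\|V\|$. Its Seeley extension $\tilde V$ to $Z\in\mathbb R$ obeys the same derivative bounds. Thus $\mathcal T_bV=\mathcal F\tilde V+O(h^\infty)\|V\|$ on $\Omega$, and likewise for the derivatives $(hD_Z)^jV$.

Define $U\in\mathcal V$ by $\langle U,V\rangle=\langle v,\mathcal T_bV\rangle$ for $V\in\mathcal V$. The function $\mathcal T_{b/|\nabla Z|^2}V$ vanishes on $\partial\Omega$, and (B.3) gives
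$$P\,\mathcal T_{b/|\nabla Z|^2}V=\mathcal T_bP_0V+O(h)\|V\|.$$
Pairing with $v$ yields $\|P_0U\|\lesssim h$.

We claim that $U=\mathcal F^*v+o(1)$. By Egorov's theorem and (B.2), the function $U'=\mathcal F^*\tilde v$ satisfies
$$\|ZU'\|+\|hD_ZU'\|+\|\alpha U'\|\lesssim\ell^{1/2}.$$
Put $L=h\ell^{-1/4}$. Since $Z(x,\alpha,\eta)\ge0$ on $\Omega$, we have $U'=O(h^\infty)$ for $Z<-L$. Poincaré's inequality gives $\|U'\|_{L^2(Z<2L)}\lesssim\ell^{1/4}$.

Cut $U'$ off between $Z=L$ and $Z=2L$. The result satisfies the Dirichlet condition, and its quadratic form for $h^2D_Z^2+Z$ is $O(\ell^{1/2})=o(\varepsilon)$. Together with the bound on $\alpha U'$, this places $\mathcal F^*v$ within $o(1)$ of $\mathcal V$. The claim now follows from the definition of $U$. Since $(x_0,\xi_0)\in\operatorname{supp}\mu$, ellipticity gives $\liminf\|U\|>0$.

**Step 4: reduction to oscillatory sums.** Write $U=\sum e_kU_k$. Since $\|P_0U\|\lesssim h$, there is a fixed $M_0$ such that $V_k=1_{|\alpha-\alpha_k|\le M_0h}U_k$ satisfies $\sum\|V_k\|^2\gtrsim1$. Take a nonzero function $0\le\psi\in C_c^\infty(\frac18,\frac14)$, and put
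$$V^\flat=\sum_k\psi(Z/\alpha_k)e_kV_k.$$
The gaps between the $\alpha_k$ are $\gtrsim h\varepsilon^{-1/2}\gg h$. So the cross terms in $\langle U,V^\flat\rangle$ are $O(\varepsilon^{1/2})$. Also $\int\psi(Z/\alpha_k)e_k^2\,dZ\gtrsim1$ uniformly in $k$. Therefore
$$\liminf|\langle F,\mathcal T_bV^\flat\rangle|=\liminf|\langle U,V^\flat\rangle|>0.\tag{B.5}$$

Group the modes into dyadic blocks $\beta^2\le\alpha_k<2\beta^2$. In a block, $k\sim K:=\beta^3/h\gtrsim1$ and $\beta^2\le\varepsilon$. Put $\bar z=z/\beta^2$ and $\bar\alpha=\alpha/\beta^2$. Substitute $\alpha=\alpha_k+ht$ and use the oscillatory form of $\operatorname{Ai}$. Then $\mathcal T_bV^\flat$ is an integral over $|t|\le M_0$ of a sum, over $\beta$ and $\pm$, of terms
$$Wc(x)=h^{-n/2}\beta^{-1}\sum_k\int e^{iS(x,\alpha_k,\eta)/h}B(x,\alpha_k,\eta)c_k(\eta)\,d\eta .$$
The coefficients satisfy $\int\sum_\beta\|c\|^2dt\lesssim1$, and the phase is
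$$S=\Theta\pm\tfrac23(\alpha-Z)^{3/2}=\Theta_0+\alpha\vartheta+\beta^3\Xi,\qquad\Xi=\pm\tfrac23(\bar\alpha-e\bar z)^{3/2}+O(\beta).\tag{B.6}$$
The amplitude $B$ is supported in $e_0\bar z\in[\frac19,\frac59]$. There, $B$ and $\Xi$ are bounded in $C^\infty$ with respect to $(\bar z,y,\bar\alpha,\eta)$.

Let $F_\beta$ be the restriction of $F$ to this layer. We will prove, for all $\epsilon>0$, $M\ge1$ and small $h$, that
$$\|W^*F\|^2\le\Big(C\epsilon+\frac{C_\epsilon}M\Big)\|F_\beta\|^2+C_\epsilon M^2\kappa_\beta\,h^{-\sigma}\|F\|_{L^1}^2,\tag{B.7}$$
uniformly in $t$. Here $\kappa_\beta=h^{1/6}/\beta$ if $\beta\ge h^{1/6}$, and $\kappa_\beta=K^{-1/12}$ otherwise.

The layers have bounded overlap, and $\sum_\beta\kappa_\beta\lesssim1$. Letting $h\to0$, then $M\to\infty$, then $\epsilon\to0$, we get $\sum_\beta\|W^*F\|^2\to0$ from (B.1) and (B.7). This contradicts (B.5).

**Step 5: a bound on slices.** Let $W_s$ be $W$ restricted to a fixed value of $s$. We show that $\|W_s\|\lesssim1$.

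The $(k,k')$ block of $W_s^*W_s$ is an integral over $\bar z$ of products of nondegenerate oscillatory integral operators in $(w,\eta)$. It is therefore bounded. For $k\ne k'$, put $\mathsf a=|k-k'|/K$, and split the kernel smoothly at $|\eta-\eta'|\sim c\,\mathsf a$, with $c$ small.

In the outer part, each integration by parts in $w$ gains $h/\mathsf a\le\beta^3$. So this part is $O(h^\infty)$.

In the inner part, $|\partial_{\bar z}\partial_{\bar\alpha}\Xi|\sim1$, so each integration by parts in $\bar z$ gains $|k-k'|^{-1}$. The resulting amplitude is uniformly smooth in $\bar z$, $w$, $\eta$, $\eta'$ and $(\eta-\eta')/\mathsf a$. A Fourier series in the last three variables separates $\eta$ from $\eta'$ and reduces to the bounded products above. The block thus has norm $O(\langle k-k'\rangle^{-2})$, and Schur's test gives the claim.

Partition the $s$-axis into intervals $I$ of length $\beta$. Let $F_I=1_IF_\beta$ and $c_I=W^*F_I$. Then $\|c_I\|\lesssim|I|^{1/2}\|F_I\|$. In $\|W^*F\|^2=\sum\langle c_I,c_{I'}\rangle$, the pairs at distance less than $\epsilon$ contribute $O(\epsilon)\|F_\beta\|^2$. From now on $\operatorname{dist}(I,I')\ge\epsilon$, and constants may depend on $\epsilon$.

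**Step 6: the case $\beta\ge h^{1/6}$.** We bound the kernel of $WW^*$. By (B.4), its $\eta$-integral is either nonstationary or has a single nondegenerate critical point. In the second case, stationary phase gives
$$h^{-n/2}\beta^{-2}\sum_ke^{i\Phi(\bar\alpha_k)/h}B'(\bar\alpha_k),$$
with $B'$ bounded in $C^1$. By (B.4) and (B.6), $\Phi=\Phi_0+\beta^2D\bar\alpha+O(\beta^3)$ in $C^2$, where $|D|\sim1$.

The second derivative of $\Phi(\bar\alpha_k)/h$ with respect to $k$ thus has size $(\beta K)^{-1}$. Van der Corput's test bounds the sum by $C(K/\beta)^{1/2}=C\beta h^{-1/2}$. The kernel is therefore $O(h^{-\sigma}h^{1/6}/\beta)$, which proves (B.7) in this case.

**Step 7: the case $\beta<h^{1/6}$.** Here $\beta^3\le h^{1/2}$, and we use wave packets.

*Packets and classes.* Take $\varphi\in C_c^\infty((-1,1)^n)$ with $\sum_{m\in\mathbb Z^n}\varphi(\cdot-m)^2=1$. Let $j=(k_j,\eta_j,q_j)$, with $\eta_j,q_j\in h^{1/2}\mathbb Z^n$. The functions
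$$\varphi_j=(2\pi)^{-n/2}h^{-n/4}\varphi\big(h^{-1/2}(\eta-\eta_j)\big)e^{-iq_j\cdot\eta/h},$$
placed in the component $k_j$, form a Parseval frame. Indices with $|\eta_j|>3\delta$ or $|q_j|>3\delta$ contribute a kernel $O(h^\infty)$, and we discard them.

Define the curve $w_j(s)$ by $\partial_\eta(\Theta_0+\alpha_{k_j}\vartheta)(s,w_j(s),\eta_j)=q_j$. Since $\beta^3\le h^{1/2}$, integration by parts gives
$$|W\varphi_j|\le C_Nh^{-n/4}\beta^{-1}\big(1+h^{-1/2}|w-w_j(s)|\big)^{-N}.\tag{B.8}$$

Fix $s_1\in I$ and $s_2\in I'$. Group the indices into classes $J$ according to the pair of cubes of side $h^{1/2}$ that contain $w_j(s_1)$ and $w_j(s_2)$. Let $w_J$ be the curve of one member of $J$.

By (B.4), for fixed $\alpha$ the map $(\eta,q)\mapsto(w(s_1),w(s_2))$ has a uniformly smooth inverse. Hence each class has $O(1)$ members for each $k$. Taylor's formula in $\alpha$ gives
$$\eta_j=\eta_J+\alpha_{k_j}\eta'_J+O(h^{1/2})\quad(j\in J),\qquad|\eta_J'|\lesssim1 .$$
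Two curves that are $O(h^{1/2})$ apart at a point of $I$ and at a point of $I'$ have parameters differing by $O(h^{1/2}+\beta^2)$. They therefore stay $O(h^{1/2}+\beta^3)=O(h^{1/2})$ apart on $I\cup I'$.

Put $\varrho=K^{1/(12(2n+1))}$ and $\omega_J(y)=\big(1+|w-w_J(s)|/(\varrho h^{1/2})\big)^{-n-1}$. The preceding observation shows that each pair of cubes over $s\in I$ and $s'\in I'$ is met by $O(1)$ curves $w_J$. Thus
$$\sum_J\omega_J(y)\,\omega_J(y')\lesssim\varrho^{2n}\qquad(s\in I,\ s'\in I').\tag{B.9}$$

*An estimate for one class.* We claim that for each unit vector $(d_j)_{j\in J}$ there is a function $Y$ on $I$ with
$$\Big|\sum_{j\in J}d_jW\varphi_j\Big|\le h^{-n/4}\beta^{-1}Y(s)\,\omega_J(y),\qquad\frac1{|I|}\int_IY^2\lesssim\varrho K^{1/2}.\tag{B.10}$$
For bounded $K$, and outside the tube $|w-w_J(s)|\le\varrho h^{1/2}$, this follows from (B.8) with $N$ large.

Inside the tube, substitute $\eta=\eta(\alpha_k)$, where $\eta(\alpha)=\eta_J+\alpha\eta_J'+h^{1/2}\eta''$ and $|\eta''|\lesssim1$. By Minkowski's inequality we may fix $\eta''$. Linearize the supremum over $(z,w)$ by a measurable choice $x(s)$. The resulting operator from $\ell^2_k$ to $L^2(I,ds/|I|)$ has $TT^*$ kernel
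$$\mathcal K(s,s')=\sum_ke^{i\Psi(\bar\alpha_k)/h}B''(\bar\alpha_k),\qquad\Psi=S(x(s),\alpha,\eta(\alpha))-S(x(s'),\alpha,\eta(\alpha)),$$
with $B''$ bounded in $C^1$. After cutting $I$ and the range of $\bar z$ into $O(1)$ pieces, we may assume that $\Lambda=|s-s'|/\beta+|\bar z-\bar z'|$ is small.

Suppose that $|s-s'|\ge C\varrho h^{1/2}$. Then $|w-w'|\le|s-s'|$. At the parameters of $w_J$, the vector $\partial_\eta(\Theta_0+\alpha\vartheta)$ is constant in the tube up to $O(\varrho h^{1/2})$. So (B.4) and (B.6) give, in $C^2$ with respect to $\bar\alpha$,
$$\beta^{-3}\Psi'=A+(\bar z-\bar z')g(\bar\alpha)+O(\beta\Lambda),\qquad g=\frac{\mp e}{\sqrt{\bar\alpha-e\bar z}+\sqrt{\bar\alpha-e\bar z'}} .$$
Here $A$ is independent of $\bar\alpha$, $|A|\sim|s-s'|/\beta$, and $|g'|\sim1$. Consequently $\phi(k)=\Psi(\bar\alpha_k)/h$ satisfies
$$|\phi'|+K|\phi''|\sim\Lambda,\qquad K^2|\phi'''|\lesssim\Lambda .$$
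Split the range of $k$ into $O(1)$ intervals, on each of which $|\phi'|\sim\Lambda$ or $|\phi''|\sim\Lambda/K$. Summation by parts gives the bound $\min\{K,\Lambda^{-1}\}$ in the first case. Van der Corput's test gives $(K/\Lambda)^{1/2}$ in the second. Hence $|\mathcal K|\lesssim(K\beta/|s-s'|)^{1/2}$.

For $|s-s'|<C\varrho h^{1/2}$ we use $|\mathcal K|\lesssim K$. Schur's test then gives the bound $K^{1/2}+K\varrho h^{1/2}/\beta\lesssim\varrho K^{1/2}$, which proves (B.10).

*Summation.* Let $X_J$ be the $\ell^2$ norm of $(\langle c_I,\varphi_j\rangle)_{j\in J}$. Choose a unit vector $(d_j)$ that attains this norm by duality, and apply (B.10). The set where $Y^2>M^2\varrho K^{1/2}$ has measure $O(|I|/M^2)$. Splitting the $s$-integral accordingly gives $X_J\le A_J+B_J$, where
$$A_J=Mh^{-n/4}\beta^{-1}\varrho^{1/2}K^{1/4}\int|F_I|\,\omega_J,\qquad B_J^2\lesssim\frac{|I|}{M^2}\int_I\sum_{j\in J}|\langle W_s^*F,\varphi_j\rangle|^2ds .$$
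By Step 5, $\sum X_J^2\lesssim|I|\|F_I\|^2$ and $\sum B_J^2\lesssim M^{-2}|I|\|F_I\|^2$.

Define $X_J',A_J',B_J'$ in the same way on $I'$. Then $X_JX_J'\le A_JA_J'+B_JX_J'+X_JB_J'$. Summing over $J$ with (B.9), we obtain
$$|\langle c_I,c_{I'}\rangle|\lesssim M^2h^{-n/2}\beta^{-2}K^{1/2}\varrho^{2n+1}\|F_I\|_{L^1}\|F_{I'}\|_{L^1}+\frac\beta M\|F_I\|\|F_{I'}\| .$$
Since $\beta^2=(hK)^{2/3}$, the first coefficient equals $M^2h^{-\sigma}K^{-1/12}$. Summing over $I$ and $I'$ proves (B.7). ∎

## Appendix C. Proofs of the Error Bounds

Write $\mathcal L=\partial_t^2-\Delta+a\partial_t$. For $U\in C^2(\overline{\Omega_T})$, put $\|U\|_\partial=\|U\|_{H^1(0,T;L^2(\partial\Omega))}$.

**Lemma C.1 (Bounded Horizon).** *If $T\le T_1$ and $|V|\le M_1$, then*
$$\sup_t\big(\|U(t)\|+\|U_t(t)\|\big)\le C\big(\|(\mathcal L+V)U\|+\|U\|_\partial+\|U(0)\|_{H^1}+\|U_t(0)\|\big),$$
*where $C$ depends only on $\Omega$, $a$, $T_1$ and $M_1$.*

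*Proof.* Let $\varphi$ solve the undamped Dirichlet wave equation with $\varphi(t_1)=0$ and with $\varphi_t(t_1)\in C_c^\infty(\Omega)$ of norm one. Its energy is constant, and $\|\partial_\nu\varphi\|_{L^2(\partial\Omega\times[0,T_1])}\le C$ by hidden regularity [19]. Moreover,
$$\frac d{dt}\int_\Omega(U_t\varphi_t+\nabla U\cdot\nabla\varphi)=\int_\Omega(U_{tt}-\Delta U)\varphi_t+\int_{\partial\Omega}U_t\,\partial_\nu\varphi .$$
Integrate over $[0,t_1]$ and take the supremum over $\varphi$. This bounds $\|U_t(t_1)\|$ by the stated data plus $C\int_0^{t_1}(\|U\|+\|U_t\|)$. Since $\|U(t_1)\|\le\|U(0)\|+\int_0^{t_1}\|U_t\|$, Grönwall's inequality finishes the proof. ∎

**Lemma C.2 (Long Horizon).** *Suppose that $\|Q(\lambda)^{-1}\|\lesssim\langle\lambda\rangle^{\gamma-1}$ with $\gamma\ge1$. If $U$ vanishes near $t=0$, then, uniformly in $T$,*
$$(1+T)^{1/\gamma-1}\|U\|+(1+T)^{-1}\|U_t\|\lesssim\|\mathcal LU\|+\|U\|_\partial .$$

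*Proof.* Let $\epsilon=\epsilon_0/(1+T)$ with $\epsilon_0$ small, and let $\omega=\epsilon+i\lambda$. Suppose that $(-\Delta+\omega^2+\omega a)v=F$ with $v\in H^2\cap H_0^1$.

Taking imaginary parts gives $2\epsilon|\lambda|\|v\|\le\|F\|$. Hence $\|Q(\lambda)v\|\le2\|F\|+C\epsilon\|v\|$. For $|\lambda|\le\epsilon^{-1/\gamma}$ we use the hypothesis and absorb the last term. For larger $|\lambda|$ we use the first inequality. Together with (2.1) for $X=N$, this gives
$$\|v\|\lesssim\epsilon^{1/\gamma-1}\|F\|,\qquad\langle\lambda\rangle\|v\|\lesssim\epsilon^{-1}\|F\|,\qquad\|\partial_\nu v\|_{L^2(\partial\Omega)}\lesssim\langle\lambda\rangle\|v\|+\|F\|.\tag{C.1}$$

For $G\in C_c^\infty(\Omega\times(0,T))$, solve $\psi_{tt}-\Delta\psi-a\psi_t=G$ on $\Omega\times\mathbb R$, with Dirichlet conditions and $\psi=0$ for $t\ge T$. The energies of $\psi$ and its time derivatives stay bounded as $t\to-\infty$. Plancherel's theorem and (C.1) give
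$$\|e^{\epsilon t}\psi\|_{L^2(\Omega\times\mathbb R)}+\|e^{\epsilon t}\partial_\nu\psi\|_{H^{-1}(\mathbb R;L^2(\partial\Omega))}\lesssim\epsilon^{1/\gamma-1}\|G\| .$$
The same estimate holds for $\psi_t$, with $\epsilon^{-1}$ on the right. Green's formula reads
$$\int_{\Omega_T}UG=\int_{\Omega_T}(\mathcal LU)\psi-\int_0^T\!\!\int_{\partial\Omega}U\,\partial_\nu\psi .$$
Extend $e^{-\epsilon t}U|_{\partial\Omega}$ by zero to $t<0$ and by even reflection about $t=T$. Its $H^1(\mathbb R;L^2(\partial\Omega))$ norm is $O(\|U\|_\partial)$. Duality now bounds $U$. Replacing $G$ by $G_t$ bounds $U_t$. ∎

The boundary residual for $u_t$, which is part of the loss in [1], compensates exactly for the factor $\langle\lambda\rangle$ in the last inequality of (C.1).

*Proof of Theorem 4.1.* We have $(\mathcal L+V)\hat u=\mathcal R_{PDE}$, where $V=\int_0^1\partial_uf(x,u+s\hat u)\,ds$. By (A2), $|V|\le cM^r$ everywhere and $|V|\le c\delta^r$ for $t\ge T_0$. Lemma C.1 bounds $\hat u$ and $\hat u_t$ by $C\mathcal E_G$ up to time $\min\{T,T_0+2\}$.

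Let $U=\chi(t)\hat u$, where $\chi=0$ for $t\le T_0+1$ and $\chi=1$ for $t\ge T_0+2$. Then
$$\|\mathcal LU\|+\|U\|_\partial\le C\mathcal E_G+c\delta^r\|U\| .$$
By Theorem 3.2, Lemma C.2 applies with $\gamma=1$ and with a constant that depends only on $\Omega$ and $a$. For small $\delta$ the last term is absorbed. If $f=0$, then $V=0$ and we take $T_0=0$. ∎

*Proof of Theorem 4.3.* Part I follows from the preceding proof with $V=0$ and $\gamma=\sigma/p$.

For part II, $\mathcal A$ generates a contraction semigroup. Its resolvent satisfies
$$\|(i\lambda-\mathcal A)^{-1}\|\lesssim1+\langle\lambda\rangle\|Q(\lambda)^{-1}\|\lesssim\langle\lambda\rangle^{\sigma/p};$$
see [21] for the first inequality. By the theorem of Borichev and Tomilov [20], this implies $\|e^{t\mathcal A}\mathcal A^{-1}\|\lesssim(1+t)^{-p/\sigma}$. The identity $e^{t\mathcal A}\mathcal A^{-m}=(e^{t\mathcal A/m}\mathcal A^{-1})^m$ gives part II.

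For optimality, let $\gamma<\sigma/p$ and take $(A,B)=(3\gamma/2,2\gamma)$ in Section 5. Then (A1) holds, and (5.2) shows that the exponent in part I is at least $1-1/\gamma$.

Next, let $v$ be one of the eigenfunctions in (5.1), and let $Y=(v,i\lambda v)$. Then $\|(\mathcal A-i\lambda)Y\|\lesssim\lambda^{-\gamma}\|Y\|$. Duhamel's formula gives $\|e^{t\mathcal A}Y\|\ge\frac12\|Y\|$ for $t\le c\lambda^\gamma$, so $\|e^{t\mathcal A}\mathcal A^{-1}\|\gtrsim t^{-1/\gamma}$ for large $t$. The moment inequality $\|e^{t\mathcal A}\mathcal A^{-1}\|\lesssim\|e^{t\mathcal A}\mathcal A^{-m}\|^{1/m}$ extends this lower bound to every $m$. Letting $\gamma\uparrow\sigma/p$ proves that both exponents are optimal. ∎
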